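# Sharp convergence rates for optimally transported space-filling designs, with application in representative subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A space-filling design of size $r$ represents the uniform distribution on a $d$-dimensional cube with an error of order about $1/r$. To represent another distribution, one can move the design by the optimal transport map. Whether the accuracy survives this step has been unclear, since the map may fail to be Lipschitz at the boundary of the cube. We settle the question for smooth positive densities on convex supports. When the support has a smooth boundary, we show that the map has finite Hardy–Krause variation, so the full quasi-Monte Carlo rate holds in every dimension. For general convex supports, the worst-case rate is $r^{-3/d}$ for deterministic low-discrepancy designs ($d\ge3$) and $r^{-1/2-2/d}$ for scrambled nets ($d\ge2$), up to an arbitrarily small change in the exponent. The proofs rest on two new boundary regularity theorems. In particular, the optimal transport potential between smooth positive densities on any two bounded convex domains belongs to $W^{3,a}$ for every $a<2$. We also derive the corresponding rates for the subsampling method SPARTAN.

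## 1 Introduction

Consider a probability density $p$ on a set $\Omega\subset\mathbb R^d$. We wish to find $r$ points whose unweighted average approximates $\int fp$ for every smooth function $f$. When $d=1$, one applies the quantile function to equally spaced points and obtains an error of order $1/r$.

For $d\ge2$, Zhang et al. (2022) proposed to use the optimal transport map $T$ from the unit cube to $p$, which is the multivariate quantile function of Chernozhukov et al. (2017). Their method, SPARTAN, applies an empirical version of $T$ to a space-filling design. Its analysis needs $f\circ T$ to have finite Hardy–Krause variation whenever $\Omega$ is compact and convex. Their argument identifies this variation with the integral of the gradient, and takes the Jacobian of $T$ to be bounded. However, the variation involves derivatives of order $d$, and the Jacobian can be unbounded. The basic question thus remains: does optimal transport preserve the accuracy of a design?

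Related results fall into two groups. The first concerns quasi-Monte Carlo methods. Point sets of small discrepancy exist for every distribution (Aistleitner and Dick, 2015), but they are built anew for each one. For transformations of a fixed design, the classical discrepancy bound loses a $d$-th root (Hlawka and Mück, 1972). Rates near $1/r$ have been verified for explicit maps (Basu and Owen, 2016) and for specially constructed flows (Liu, 2024). The optimal transport map has no formula to which such arguments apply.

The second group concerns the regularity of $T$. The map is smooth up to the boundary when both domains are smooth and convex (Caffarelli, 1996; Chen et al., 2021), which excludes the cube. Jhaveri (2019) treated maps between squares. Kolesnikov (2013) bounded third derivatives of the potential for densities that do not jump at a boundary. For arbitrary convex domains, Collins and Tong (2025), extending Savin and Yu (2020), proved that $T$ is Hölder continuous of every order below one and that $DT$ has all finite moments. Collins et al. (2026) studied the blow-up limits further. On such domains, the available global estimates stop at the first derivative of $T$.

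In this paper, we obtain the higher-order estimates that are needed and deduce the following rates.

| Support of $p$ | Low-discrepancy design | Scrambled net (root mean squared error) |
|---|---|---|
| Convex, smooth boundary | $O(r^{-1+\varepsilon})$ | $O(r^{-1+\varepsilon})$ |
| Convex | $O(r^{-\min(1,3/d)+\varepsilon})$ | $O(r^{-1/2-2/d+\varepsilon})$ |

The exponents $3/d$ and $1/2+2/d$ cannot be increased, even for estimating the mean of a uniform distribution. The principle behind SPARTAN is therefore correct in all dimensions for smooth supports. Under convexity alone, the rate $r^{-1+\varepsilon}$ is guaranteed exactly when $d\le3$, or when $d\le4$ if the design is scrambled.

## 2 Preliminaries

### 2.1 Star discrepancy and scrambled nets

Let $d\ge2$ and $Q=(0,1)^d$. For a design $\mathcal S_r=\{s_i\}_{i=1}^r\subset[0,1)^d$, write
$$\operatorname{Err}(F)=\frac1r\sum_{i=1}^rF(s_i)-\int_QF .$$
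The star discrepancy $D^*$ is the supremum of $|\operatorname{Err}(F)|$ over indicators of boxes $[0,a)$. For $J\subset\{1,\dots,d\}$, let $\partial^J=\prod_{j\in J}\partial_j$. If $F\in C(\bar Q)\cap C^d(Q)$ has Hardy–Krause variation $\mathcal V(F)$, the Koksma–Hlawka inequality gives
$$|\operatorname{Err}(F)|\le D^*\,\mathcal V(F),\qquad \mathcal V(F)\le 2^d\sum_{J\ne\emptyset}\|\partial^JF\|_{L^1(Q)}.\tag{1}$$
The second bound is elementary for $F\in C^d(\bar Q)$, and it extends to our case by shrinking $Q$ toward its center.

By a *net* we mean a design of size $r=2^m$ that has exactly $2^t$ points in every dyadic box of volume $2^{t-m}$, where $t$ is fixed. The first $2^m$ Sobol' points are an example. Nets satisfy $D^*=O(r^{-1}\log^{d-1}r)$. Owen's nested scrambling turns a net into a random net, each point of which is uniform on $Q$. For a scrambled net,
$$\mathrm E\operatorname{Err}(F)^2\le \frac Cr\|F\|_{L^2}^2,\qquad \mathrm E\operatorname{Err}(F)^2\le \frac{C\log^{d-1}r}{r^3}\sum_{J\neq\emptyset}\|\partial^JF\|_{L^2}^2,\tag{2}$$
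where the second bound is for $F\in C^d(\bar Q)$; see Owen (1998) and Dick and Pillichshammer (2010, Chapter 13).

For a dyadic cube $R$, let $h_R$ be the product of the $d$ one-dimensional Haar functions of its sides, so that $h_R=\pm1$ on $R$ and $h_R=0$ elsewhere. Keeping only some of the nonnegative terms in the variance formula of Owen (1997), we have
$$\mathrm E\operatorname{Err}(F)^2\ge\frac1r\sum_{k\ge0}\Gamma_k\sigma_k^2,\qquad \Gamma_k=\frac1r\sum_R\Big\{\sum_ih_R(s_i)\Big\}^2,\qquad \sigma_k^2=\sum_R\frac1{|R|}\Big(\int Fh_R\Big)^2.\tag{3}$$
Here $R$ runs over the dyadic cubes of side $2^{-k}$, and the $s_i$ are the points before scrambling.

### 2.2 Optimal transport maps

Let $q$ and $p$ be probability densities on $D$ and $\Omega$, respectively. We always assume the first two of the following conditions.

- Condition (a). $D$ and $\Omega$ are bounded, open and convex.
- Condition (b). $q$ and $p$ are positive and $C^\infty$ on $\bar D$ and $\bar\Omega$.
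- Condition (c). $\partial\Omega$ is $C^\infty$.

For the quadratic cost, the optimal transport map is the unique gradient $T=\nabla u$ of a convex function that pushes $q$ to $p$ (Brenier, 1991). It is a homeomorphism from $\bar D$ to $\bar\Omega$ and is smooth in $D$ (Caffarelli, 1992a,b), where
$$p(\nabla u)\det D^2u=q.\tag{4}$$
We write $\delta(x)$ for the distance from $x$ to $\partial D$. The local deviation of a function $h$ from affine functions is
$$\alpha(h;x,\ell)=\inf_{P\text{ affine}}\ \sup_{D\cap B(x,\ell)}|h-P|.$$

## 3 Main algorithm

Take $D=Q$ and $q=1$. When $p$ is known, the *transported design* is $\{T(s_i)\}_{i=1}^r$, and its error on a function $f$ is $\operatorname{Err}(f\circ T)$. When only an independent sample $X_1,\dots,X_n$ from $p$ is available, we use the following version of the algorithm of Zhang et al. (2022).

**Algorithm 1** (SPARTAN with exact matching and a scrambled net).

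- *Step 1.* Independently of the data and of each other, draw $Z_1,\dots,Z_n$ uniformly on $Q$ and a scrambled net $\{s_i\}_{i=1}^r$.
- *Step 2.* Find a permutation $\pi$ that minimizes $\sum_j|Z_j-X_{\pi(j)}|^2$.
- *Step 3.* For each $i$, let $Z_j$ be the point closest to $s_i$, and output $X_i^*=X_{\pi(j)}$.

## 4 Theoretical results

We begin with two regularity theorems. Throughout, $\varepsilon>0$ is arbitrary, and constants may depend on $\varepsilon$, the dimension, the domains, the densities and the net parameter $t$. All proofs are given in the Supplemental Material.

**Theorem 1.** *Under Conditions (a) and (b), for $0<\ell\le1$ and each $k\ge2$,*
$$\int_{\{\delta\le\ell\}}\alpha(T;x,\ell)\,dx\le C\ell^{3-\varepsilon},\qquad \int_{\{\ell/2<\delta\le\ell\}}|D^kT|\,dx\le C_k\,\ell^{3-k-\varepsilon}.\tag{5}$$
*Moreover, $u\in W^{3,a}(D)$ for every $1\le a<2$.*

Theorem 1 needs no regularity of either boundary. With $k=2$, it says that the average of $|D^3u|$ over a boundary layer grows more slowly than any power of $1/\ell$. No exponent $a>2$ is possible. Otherwise the Sobolev embedding would make the map from a square to a disc a $C^1$ diffeomorphism of the closures. Products with a cube give examples in every dimension.

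For a smooth support, we can control every derivative along the faces and edges of the cube. Let $t_j=\min(x_j,1-x_j)$.

**Theorem 2.** *Let $D=Q$ and $q=1$, and suppose Conditions (a)–(c) hold. For every multi-index $\beta$,*
$$|\partial^\beta DT(x)|\le C_\beta\,\delta(x)^{-\varepsilon}\prod_{j=1}^dt_j^{-\beta_j},\qquad x\in Q.$$

We now turn to the convergence rates, with $D=Q$ and $q=1$.

**Theorem 3.** *Suppose Conditions (a) and (b) hold, and let $\|f\|_{C^d(\mathbb R^d)}\le1$.*

*(i) Under Condition (c), $\mathcal V(f\circ T)\le C$. Hence every design satisfies $|\operatorname{Err}(f\circ T)|\le CD^*$.*

*(ii) In general, every design satisfies $|\operatorname{Err}(f\circ T)|\le C(D^*)^{\min(1,3/d)-\varepsilon}$.*

*(iii) In general, a scrambled net satisfies $\{\mathrm E\operatorname{Err}(f\circ T)^2\}^{1/2}\le Cr^{-1/2-2/d+\varepsilon}$.*

The next theorem shows that the dependence on $d$ is unavoidable. Here $T_j$ is the $j$-th component of $T$, so $\operatorname{Err}(T_j)$ is the error in estimating a coordinate of the mean.

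**Theorem 4.** *(i) Let designs $\mathcal S_r$ be given for infinitely many $r$, with $D^*\le r^{-1}(\log r)^A$ for a fixed $A>0$. For every $\varepsilon>0$, there is a bounded convex set $\Omega$ such that, for the uniform density on $\Omega$,*
$$|\operatorname{Err}(T_1)|\ge r^{-3/d-\varepsilon}\quad\text{for infinitely many }r.$$
*In particular, $\mathcal V(T_1)$ can be infinite when $d\ge4$.*

*(ii) Let $0<\gamma<1$, let $\kappa>0$ be sufficiently small, and let $p$ be uniform on the convex set*
$$\Omega=\Big\{y\in Q:\ y_d>\kappa\,\Big|\sum_{j<d}\big(y_j-\tfrac12\big)\Big|^{1+\gamma}\Big\}.$$
*Every scrambled net of sufficiently large size satisfies $\{\mathrm E\operatorname{Err}(T_d)^2\}^{1/2}\ge c\,r^{-1/2-(2+\gamma)/d}$.*

These results carry over to subsamples in the regime considered by Zhang et al. (2022).

**Corollary 1.** *Suppose Conditions (a) and (b) hold, $r=O(n^{1/d})$ and $\|f\|_{C^d(\mathbb R^d)}\le1$. In Algorithm 1, the root mean squared error of $r^{-1}\sum_if(X_i^*)$ as an estimator of $\int fp$ is*
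$$O\big(r^{-\min(1,\,1/2+2/d)+\varepsilon}\big).$$
*For $d\ge5$, this exponent cannot be increased. Under Condition (c), the error is $O(r^{-1+\varepsilon})$ in every dimension.*

The upper bounds apply, for example, to a Gaussian kernel density estimator with a fixed bandwidth, regarded as an estimator of the smoothed density. A random subsample has error of order $r^{-1/2}$.

## 5 Discussion

We have determined how much of the accuracy of a space-filling design is retained by optimal transport to a convex support. The edges of the cube create singularities, but these are aligned with the coordinate axes and do not reduce the rate $1/r$. A rough support creates singularities with no such alignment, and they are responsible for the exponents $3/d$ and $1/2+2/d$.

The lower bounds are worst-case statements about transported designs. They do not apply to every nonsmooth support or to other selection methods. Corollary 1 concerns exact matching and does not cover its projection-based approximations. We have not determined whether the factors $r^\varepsilon$ can be replaced by logarithms.

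## References

Aistleitner, C. and Dick, J. (2015), Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality, *Acta Arith.* 167.

Barles, G. and Perthame, B. (1987), Discontinuous solutions of deterministic optimal stopping time problems, *RAIRO Modél. Math. Anal. Numér.* 21.

Basu, K. and Owen, A. B. (2016), Transformations and Hardy–Krause variation, *SIAM J. Numer. Anal.* 54.

Bobkov, S. G. and Ledoux, M. (2000), From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.* 10.

Brenier, Y. (1991), Polar factorization and monotone rearrangement of vector-valued functions, *Comm. Pure Appl. Math.* 44.

Caffarelli, L. A. (1990), Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation, *Ann. of Math.* 131.

Caffarelli, L. A. (1992a), The regularity of mappings with a convex potential, *J. Amer. Math. Soc.* 5.

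Caffarelli, L. A. (1992b), Boundary regularity of maps with convex potentials, *Comm. Pure Appl. Math.* 45.

Caffarelli, L. A. (1996), Boundary regularity of maps with convex potentials II, *Ann. of Math.* 144.

Chen, S., Liu, J. and Wang, X.-J. (2021), Global regularity for the Monge–Ampère equation with natural boundary condition, *Ann. of Math.* 194.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017), Monge–Kantorovich depth, quantiles, ranks and signs, *Ann. Statist.* 45.

Collins, T. C., Firester, B. and Tong, F. (2026), Optimal regularity of optimal transport and degenerations of convex cones, arXiv:2609.37847.

Collins, T. C. and Tong, F. (2025), Boundary regularity of optimal transport maps on convex domains, arXiv:2507.05395.

Dick, J. and Pillichshammer, F. (2010), *Digital Nets and Sequences*, Cambridge University Press.

García Trillos, N. and Slepčev, D. (2015), On the rate of convergence of empirical measures in ∞-transportation distance, *Canad. J. Math.* 67.

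Hlawka, E. and Mück, R. (1972), Über eine Transformation von gleichverteilten Folgen II, *Computing* 9.

Jhaveri, Y. (2019), On the (in)stability of the identity map in optimal transportation, *Calc. Var. Partial Differential Equations* 58.

Jhaveri, Y. and Savin, O. (2022), On the regularity of optimal transports between degenerate densities, *Arch. Ration. Mech. Anal.* 245.

Kolesnikov, A. V. (2013), On Sobolev regularity of mass transport and transportation inequalities, *Theory Probab. Appl.* 57.

Liu, S. (2024), Transport quasi-Monte Carlo, arXiv:2412.16416.

Owen, A. B. (1997), Monte Carlo variance of scrambled net quadrature, *SIAM J. Numer. Anal.* 34.

Owen, A. B. (1998), Scrambling Sobol' and Niederreiter–Xing points, *J. Complexity* 14.

Savin, O. and Yu, H. (2020), Regularity of optimal transport between planar convex domains, *Duke Math. J.* 169.

Zhang, J., Meng, C., Yu, J., Zhang, M., Zhong, W. and Ma, P. (2022), An optimal transport approach for selecting a representative subsample with application in efficient kernel density estimation, arXiv:2206.01182.

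---

# Supplemental Material

## A Regularity conditions and conventions

We write $X\le s^{a-}$ if $X\le C_\varepsilon s^{a-\varepsilon}$ for every $\varepsilon>0$. Likewise, $X\ge s^{a+}$ means $X\ge c_\varepsilon s^{a+\varepsilon}$ for every $\varepsilon>0$.

**Smooth approximation.** In Sections A and B, both boundaries are smooth. Then $u\in C^{2,\gamma}(\bar D)$ for some $\gamma>0$ by Chen et al. (2021, Theorem 1.1), and $u\in C^\infty(\bar D)$ by Schauder theory for oblique problems. Our constants will depend only on $d$, the inner and outer radii of the domains, and bounds on $\log p$, $\log q$ and their derivatives.

General domains are reached by exhausting them with smooth convex subdomains $D_\tau,\Omega_\tau$, $\tau\to0$, and renormalizing the densities. By (S2) and (S3) below and the uniqueness of $T$, the maps $T_\tau$ converge to $T$ in $C^\infty_{\rm loc}(D)$. Those two estimates then hold for $T$ as well.

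**The linearized problem.** Let $(u^{ij})=(D^2u)^{-1}$ and
$$Lv=u^{ij}v_{ij}+(\nabla\log p)(T)\cdot\nabla v.$$
For $x\in\partial D$, let $\nu(x)$ be the inner unit normal of $D$ at $x$, and let $b(x)$ be that of $\Omega$ at $T(x)$. Differentiating (4) and the relation $T(\partial D)=\partial\Omega$ gives
$$L\,\partial_eu=\partial_e\log q\ \text{ in }D,\qquad D^2u\,b=\lambda\nu\ \text{ on }\partial D,\quad\lambda>0.\tag{S1}$$
In particular, $b\cdot\nu>0$. No bound on $\lambda$ will be used.

**Sections.** Fix $x_0\in\bar D$. Let
$$\hat u(x)=u(x)-u(x_0)-T(x_0)\cdot(x-x_0),\qquad S_\rho=\{x\in\bar D:\hat u\le\rho^2/2\}.$$
Given a matrix $A_\rho$, the rescaled potential is $u_\rho(z)=\rho^{-2}\hat u(x_0+\rho A_\rho z)$. The dual potential, whose gradient is $T^{-1}$, is denoted by $u^*$.

**Two elementary facts.** For $x\in\bar D$ and $s\le1$, the set $D\cap B(x,s)$ contains a point $x_1$ with $\delta(x_1)\ge cs$. Since $\delta$ is concave, $\delta\ge c(1-t)s$ at $x_1+t(x'-x_1)$ for every $x'\in D$. Taylor's formula along these segments gives the first fact.

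- (E1) If $|\nabla h|\le\delta^{a-1-}$ on $D\cap B(x,s)$, where $0<a\le1$, then $h$ has oscillation at most $s^{a-}$ there. If $|D^2h|\le M\delta^{-1-}$ there, then $\alpha(h;x,s)\le Ms^{1-}$.

The second is the Landau–Kolmogorov interpolation inequality with an arbitrarily high top derivative.

- (E2) Fix $K$. On a ball of radius $s\le1$, suppose $|h|\le M$ with $M\ge s^K$, and $s^N|D^Nh|\le C_Ns^{-K}$ for all $N\ge2$. Then $|D^kh|\le Ms^{-k-}$ for each $k$.

## B Essential lemmas

Lemmas S1–S3 are known results. We include short proofs of the last two in the uniform form that we need. Lemmas S4 and S5 are the new estimates.

**Lemma S1** (Caffarelli). *There is $\gamma\in(0,1)$ such that the following hold for $x_0\in\bar D$ and $\rho\le1$.*

*(a) $\hat u(x)\ge c|x-x_0|^{1/\gamma}$, and likewise for $u^*$. Moreover, $|S_\rho|\le C\rho^d$.*

*(b) Suppose also that $|S_\rho|\ge c\rho^d$ for all $\rho\le1$. Then there is $A_\rho$ with determinant one for which the rescaled $S_\rho$ lies in $B(0,C)$. The minimal convex extensions of $u_\rho$ and of its dual potential have $C^{1,\gamma}$ norms at most $C_R$ on each ball $B(0,R)$.*

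See Caffarelli (1992b, 1996), Jhaveri and Savin (2022, Section 3), and Collins and Tong (2025, Propositions 2.3–2.5). In (b), $A_\rho$ normalizes a centered section of $u$ of height $C\rho^2$. By the volume-product estimate in these references and the assumed lower bound, the centered sections of both $u$ and $u^*$ have volume of order $\rho^d$. Both are then bounded after rescaling, as the $C^{1,\gamma}$ estimate requires.

To measure the deviation of $\hat u$ from a homogeneous function, put
$$\mathcal E=\big|(D^2u)^{1/2}(x-x_0)-(D^2u)^{-1/2}\{T(x)-T(x_0)\}\big|^2,\qquad \mu(\rho)=\rho^{-d-2}\int_{S_\rho}\mathcal E .$$

**Lemma S2** (Collins and Tong, 2025).

*(a) $|S_\rho|\ge c\rho^d$ for $\rho\le1$. If $\rho_0\le1$ and $\rho_{k+1}\le\rho_k/2$, then $\sum_k\mu(\rho_k)\le C$.*

*(b) Take a sequence of rescalings with $\rho\to0$ and $\mu(\rho)\to0$, in which the base points and the transport problems may vary. Along a subsequence, the rescaled domains converge locally to open convex sets $D_\infty$ and $\Omega_\infty$. The potentials converge to $u_\infty$, locally in $C^1$ up to the boundary and smoothly in the interior. The map $\nabla u_\infty:\bar D_\infty\to\bar\Omega_\infty$ is a homeomorphism, $\det D^2u_\infty$ is a positive constant, and $D^2u_\infty(z)\,z=\nabla u_\infty(z)$.*

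*(c) We have $\|A_\rho^{\pm1}\|\le\rho^{0-}$, and*
$$|x-x_0|^{2+}\le\hat u(x)\le|x-x_0|^{2-},\qquad|T(x)-T(x_0)|\le|x-x_0|^{1-},\tag{S2}$$
$$|(D^2u)^{-1}|\le\delta^{0-},\qquad|D^ku|\le\delta^{2-k-}\quad(k\ge2).\tag{S3}$$

*Proof.* (a) Translate so that $x_0=T(x_0)=0$. Write $y=T(x)$, $\psi=x\cdot y$ and $\Theta(t)=t^{-d/2}\int e^{-\psi/t}q$. By convexity, the integrals $\int_D\operatorname{div}(qe^{-\psi/t}x)\,dx$ and $\int_\Omega\operatorname{div}(pe^{-\psi/t}y)\,dy$ are nonnegative. Adding them gives
$$\int_D\Big(\frac{4\psi+\mathcal E}t-2d\Big)e^{-\psi/t}q\le C\int_D(|x|+|y|)e^{-\psi/t}q.$$
Lemma S1(a) yields $|x|+|y|\le C\psi^\gamma\le Ct^\gamma(1+\psi/t)$. Therefore
$$(4-Ct^\gamma)\Theta'+t^{-d/2-2}\int_D\mathcal Ee^{-\psi/t}q\le C't^{\gamma-1}\Theta.\tag{S4}$$
Gronwall's inequality gives $\Theta\ge c$ on $(0,2]$.

On the other hand, $\psi\ge\hat u$, and convexity gives $|S_{k\rho}|\le k^{2d}|S_\rho|$ for $k\ge1$. Thus $\Theta(\rho^2)\le C\rho^{-d}|S_\rho|\le C$, which proves the volume bound. Lemma S1(b) now applies and shows that $\psi\le C\rho^2$ on $S_\rho$. Since $\Theta$ is bounded, the second term in (S4) has a bounded integral over $(0,2]$. Its integral over $[\rho_k^2,2\rho_k^2]$ is at least $c\mu(\rho_k)$.

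(b) Convergence follows from Lemma S1(b), the interior estimates of Caffarelli (1990), and Schauder theory. The quantity $\mu$ is invariant under the rescaling, so $\mathcal E$ vanishes for $u_\infty$ on an open set. It vanishes everywhere because $u_\infty$ is real analytic.

(c) Fix a small $\theta$. If $\rho$ and $\mu(\rho)$ are small enough, (b) gives $\frac\theta2(S_\rho-x_0)\subset S_{\theta\rho}-x_0$. Every rescaled section lies in $B(0,C)$ and contains a ball of radius $c$. Hence $A_{\theta\rho}^{-1}A_\rho$ is bounded independently of $\theta$, and so is its inverse, since the determinant is one.

By (a), this applies at all but $C_\theta$ of the scales $\rho=\theta^k$. At the other scales, the inclusion $\theta^2(S_\rho-x_0)\subset S_{\theta\rho}-x_0$ gives a bound depending on $\theta$. Thus $\|A_\rho^{\pm1}\|\le C_\theta\,\rho^{-C/\log(1/\theta)}$. As $\theta$ is arbitrary, this proves the first claim, and (S2) follows from Lemma S1(b).

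For (S3), take $\rho=c_\varepsilon\delta(x_0)^{1+\varepsilon}$. The rescaled domain then contains the unit ball, and the interior estimates apply to $u_\rho$. ∎

**Lemma S3.** *In Lemma S2(b), suppose $\Omega_\infty$ is a half-space with $0$ on its boundary. Then $u_\infty$ is a quadratic form.*

This is a case of the splitting theorem of Collins et al. (2026, Theorem 7.2), which they also derive from the Brascamp–Lieb inequality.

*Proof.* We drop the subscript $\infty$. The identity in Lemma S2(b) makes $\nabla u^*$ homogeneous of degree one on $\Omega$. Hence $D$ is a cone, $u\asymp|z|^2$, $u^*\asymp|y|^2$, and $u^*(\nabla u)=u$.

Let $e$ be parallel to $\partial\Omega$. Integration along lines parallel to $e$ gives
$$\int_\Omega u^*_e\exp(-u^*)=0,\qquad\int_\Omega u^*_{ee}\exp(-u^*)=\int_\Omega(u^*_e)^2\exp(-u^*).$$
Put $f=e\cdot z$, $X=(D^2u)^{-1}e$ and $w=\exp(-u)$. In the variable $z$, these identities read $\int fw=0$ and $\int f^2w=\int(e\cdot X)w$.

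The Brascamp–Lieb inequality states that $\operatorname{Var}f\le\mathrm E\{\nabla f\cdot(D^2V)^{-1}\nabla f\}$ for a density proportional to $\exp(-V)$ on an open convex set, when $D^2V>0$ (see Bobkov and Ledoux, 2000). For $\xi\in C_c^\infty(D)$, it holds with $V=u+s\xi$ for small $|s|$, and equality holds at $s=0$. Differentiating at $s=0$ gives
$$\partial_i\partial_j(X^iX^jw)=(f^2-e\cdot X)w.$$

Since the determinant is constant, $\operatorname{div}X=0$. Homogeneity gives $X\cdot\nabla u=f$, and differentiating this along $X$ gives $\nabla u\cdot(DX\,X)=0$. The left side above therefore equals $\{\operatorname{tr}((DX)^2)+f^2-e\cdot X\}w$, so $\operatorname{tr}((DX)^2)=0$.

The matrix $DX=-(D^2u)^{-1}\partial_XD^2u$ is similar to a symmetric matrix, so $DX=0$. Thus $D^2u^*\,e$ is constant for every tangential $e$. The remaining entry of $D^2u^*$ is constant because the determinant is. ∎

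From now on, $x_0\in\partial D$, $b_0=b(x_0)$ and $\nu_0=\nu(x_0)$. Let $\omega_b(s)$ and $\omega_\nu(s)$ be the suprema of $|b-b_0|$ and $|\nu-\nu_0|$ on $\partial D\cap B(x_0,s)$.

A continuous function $v$ on $S_\rho$ is a *subsolution* if $Lv\ge0$ in the viscosity sense in the interior, and its one-sided derivative $\partial_bv$ is nonnegative on $\partial D\cap\{\hat u<\rho^2/2\}$. It is a *supersolution* if $-v$ is a subsolution.

**Lemma S4.** *Let $\sigma,\theta\in(0,1/4)$. There is $\eta>0$ with the following property. Suppose $\rho\le\eta$, $\mu(\rho)\le\eta$ and $\omega_b(\rho^{1-\sigma})\le\rho^\sigma$. Let $v$ be continuous on $S_\rho$, with $|v|\le1$, and uniformly within $\eta$ of both a subsolution and a supersolution. Then there is an affine $P$ with $b_0\cdot\nabla P=0$ and $|v-P|\le C_d\theta^2$ on $S_{\theta\rho}$, where $C_d$ depends only on $d$.*

No flatness of $\partial D$ is assumed, so the lemma applies uniformly at the rounded edges of a cube.

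*Proof.* Take counterexamples with $\eta\to0$, rescale them, and denote the resulting objects by $u_k,v_k,L_k$.

*Step 1: the limit geometry.* The normals of the rescaled target are parallel to $A_\rho^{-1}b$, which is also the rescaled direction of differentiation. By Lemma S2(c), they oscillate by at most $\rho^{\sigma-}$ on bounded sets. Hence $\Omega_\infty$ is a half-space, and Lemma S3 applies.

After one further fixed linear change of variables, $u_\infty=|z|^2/2$ and both limit domains are $\{z_d>0\}$. By convexity, the rescaled $\nu$ and $b$ converge to $e_d$ uniformly on bounded sets. The first-order coefficients of $L_k$ tend to zero uniformly, and so does $L_k\partial_du_k$.

*Step 2: the interior limit.* On an interior ball, the comparison principle shows that $v_k$ is within $2\eta$ of the solution of $L_kh=0$ with the same boundary values. A subsequence of $v_k$ thus converges locally uniformly in the open unit half-ball to a harmonic function.

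Following Barles and Perthame (1987), let $\bar v(z)$ and $\underline v(z)$ be the largest and smallest limit points of $v_k(z_k)$ over sequences $z_k\to z$. Extend both functions evenly in $z_d$ to the unit ball.

*Step 3: the boundary condition.* Fix $\epsilon>0$. We claim that no $C^2$ function touches $\bar v+\epsilon|z_d|$ from above at a point $z^0$ with $z^0_d=0$. If one does, we may average it with its reflection. Then there are $a\perp e_d$ and $K>0$ such that $\bar v-\Phi$ has a strict local maximum over $\{z_d\ge0\}$ at $z^0$, where
$$\Phi=a\cdot z+K|z-z^0|^2-\tfrac\epsilon2z_d-2Kd\,z_d^2.$$
Choose $\epsilon_k\to0$ with $\partial_du_k+\epsilon_k\ge0$ on the rescaled section, and set
$$\Phi_k=a\cdot z+K(2u_k-2z^0\cdot z+|z^0|^2)-\tfrac\epsilon2z_d-Kd\,\{z_d^2+(\partial_du_k+\epsilon_k)^2\}.$$
Then $\Phi_k\to\Phi$ uniformly. Since $u_k^{dd}\,\partial_{dd}u_k\ge1$,
$$L_k\Phi_k=2Kd-2Kd\,(u_k^{dd}+\partial_{dd}u_k)+o(1)\le-2Kd+o(1).$$
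This bound needs no uniform ellipticity near the boundary. By (S1), $\partial_b\partial_du_k=\lambda\nu_d>0$. Hence $\partial_b\Phi_k\le-\epsilon/2+o(1)$ at boundary points tending to $z^0$.

Let $v_k^-$ be the subsolution near $v_k$. Along a subsequence, $v_k^--\Phi_k$ has local maxima at points tending to $z^0$. The bound on $L_k\Phi_k$ excludes interior maxima, and the bound on $\partial_b\Phi_k$ excludes boundary maxima. This proves the claim.

*Step 4: conclusion.* It follows that $\bar v+\epsilon|z_d|$ is subharmonic, and hence so is $\bar v$. Similarly, $\underline v$ is superharmonic. The two agree off the plane $z_d=0$, so the mean value inequalities show that they coincide with an even harmonic function $h$, with $|h|\le1$.

Thus $v_k\to h$ uniformly on the rescaled $S_{\theta\rho}$. The tangent plane $P$ of $h$ at $0$ has $\partial_dP=0$ and satisfies $|h-P|\le C_d\theta^2/2$ on $B(0,2\theta)$. Since $b_0\to e_d$, an $o(1)$ change in $P$ makes $b_0\cdot\nabla P=0$. This is a contradiction. ∎

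We now iterate Lemma S4 in the manner of Campanato.

**Lemma S5.** *Consider either of the following cases.*

*(i) $v=\partial_eu$ for a unit vector $e\perp\nu_0$. Put $R=1$ and $\omega=\omega_b+\omega_\nu$.*

*(ii) $R\le1$, and $v,g$ are smooth on $\bar D\cap B(x_0,R)$, where $|\nabla v|+R|Lv|+|g|+|\nabla g|\le\delta^{0-}$. On $\partial D$, $b\cdot\nabla v=g$. Put $\omega=\omega_b$.*

*Then, for $0<\ell\le R$,*
$$\alpha(v;x_0,\ell)\le\ell^{2-}K,\qquad K=\frac1R+\sup_{\ell\le s\le R}\frac{\omega(s)}s.$$

*Proof.* In case (i), set $g=0$; the bounds on $\nabla v$ and $Lv$ then hold by (S1) and (S3). Fix a small $\sigma$, and choose $\theta$ with $C_d\theta^2\le\theta^{2-3\sigma}/2$. Let $\eta$ be given by Lemma S4. We consider radii with $s=\rho^{1-\sigma}\le R$ and $\rho\le\rho_*$, where $\rho_*$ is a sufficiently small constant depending on $\sigma$. By (S2), $S_\rho\subset B(x_0,s)$ and $T(S_\rho)\subset B(T(x_0),s)$.

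Define
$$E(\rho)=\min\Big\{\sup_{S_\rho}|v-P|:\ P\text{ affine},\ b_0\cdot\nabla P=g(x_0)\Big\}.$$
By (E1), $|g(x_0)|\le R^{0-}$ and $E(\rho)\le\rho^{1-}$. Since $S_\rho$ contains a ball of radius $\rho^{1+}$, a minimizer satisfies $|\nabla P|\le\rho^{0-}$.

Put $\kappa=s^{-\sigma}\{s/R+\omega(s)\}$. We claim that
$$E(\theta\rho)\le C_d\theta^2E(\rho)+C\kappa s\qquad\text{whenever }\mu(\rho)\le\eta.\tag{S5}$$
If $\omega(s)>\rho^\sigma$, then $\kappa s\ge\rho^{1-\sigma+\sigma^2}$, and (S5) follows from $E(\rho)\le\rho^{1-}$. Assume therefore that $\omega(s)\le\rho^\sigma$.

On $S_\rho$, we have $|L(v-P)|\le\delta^{0-}/R$. On $\partial D$,
$$\partial_b(v-P)=\begin{cases}\lambda\,\nu\cdot e-(b-b_0)\cdot\nabla P&\text{in case (i)},\\ g-g(x_0)-(b-b_0)\cdot\nabla P&\text{in case (ii)}.\end{cases}$$
Its absolute value is at most $\lambda\omega(s)+\kappa$ in case (i), and at most $\kappa$ in case (ii).

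We absorb these errors with two barriers. The first is
$$W=2\delta-s^{-1/2}\delta^{3/2}-6\,b_0\cdot(x-x_0).$$
It satisfies $|W|\le8s$ and $\partial_bW\le-1$. At each interior point, $\delta$ is touched from above by an affine function with unit gradient. Moreover, $2t-s^{-1/2}t^{3/2}$ has positive derivative on $[0,s]$. Hence (S3) gives, in the viscosity sense,
$$LW\le-\tfrac34(s\delta)^{-1/2}\|D^2u\|^{-1}+C\le-s^{\sigma-1}\delta^{-\sigma/2}.$$
In particular, $\kappa LW\le-\delta^{-\sigma/2}/R$.

The second barrier is $Y=-2\omega(s)\,\nu_0\cdot\{T-T(x_0)\}$ in case (i), and $Y=0$ in case (ii). We have $|Y|\le2\kappa s$ and $|LY|\le C$. In case (i), (S1) also gives $\partial_bY=-2\omega(s)\lambda\,\nu\cdot\nu_0\le-\lambda\omega(s)$.

Thus $v-P+(\kappa W+Y)$ is a supersolution and $v-P-(\kappa W+Y)$ is a subsolution. Both are within $10\kappa s$ of $v-P$. Applying Lemma S4 to $(v-P)/\{E(\rho)+10\kappa s/\eta\}$ proves (S5).

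Now let $\rho_k=\theta^k\rho_*R^{1/(1-\sigma)}$ and $e_k=E(\rho_k)/\rho_k^{2-3\sigma}$. Then $e_0\le C/R$. As long as $\rho_k\ge\ell$, we have $\kappa s\le\rho_k^{2-3\sigma}K$, so (S5) gives $e_{k+1}\le e_k/2+CK$. By Lemma S2(a), the condition $\mu(\rho_k)\le\eta$ fails for at most $C/\eta$ indices. At those indices, $e_{k+1}\le\theta^{-2}e_k$. Hence $e_k\le CK$ throughout this range.

Take the last $k$ with $\rho_k\ge C_\sigma\ell^{1-\sigma}$. By (S2), $D\cap B(x_0,\ell)\subset S_{\rho_k}$, so $\alpha(v;x_0,\ell)\le CK\ell^{2-5\sigma}$. If there is no such $k$, then $R\le C\ell^{1-2\sigma}$, and the same bound follows from $\alpha(v;x_0,\ell)\le\ell^{1-}$. Since $\sigma$ is arbitrary, the lemma follows. ∎

## C Proof of Theorem 1

We first work with smooth domains. For $x_0\in\partial D$, write $\omega(x_0,s)=\omega_b(s)+\omega_\nu(s)$ and
$$K(x_0,\ell)=1+\sup_{s\ge\ell}\omega(x_0,s)/s.$$
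For $x\in D$, let $\bar x$ be a nearest boundary point.

*Pointwise bounds.* Lemma S5(i) with radius $2\delta(x)$, followed by (E2) and (S3), bounds $|D^2\partial_eu(x)|$ by $\delta^{0-}K(\bar x,\delta)$ for each $e$ tangent at $\bar x$. The only remaining third derivative is the pure normal one. It is determined by the first identity in (S1), where its coefficient is at least $\delta^{0+}$. Hence
$$|D^2T(x)|\le\delta(x)^{0-}K(\bar x,\delta(x)).\tag{S6}$$
For $\delta(x)>1/2$, this bound is already contained in (S3).

Let $\delta(x)\le\ell$ and $x'\in D\cap B(x,\ell)$. Then $|\bar x'-\bar x|\le4\ell$, so $\omega(\bar x',s)\le2\omega(\bar x,s+4\ell)$. Therefore $K(\bar x',\delta(x'))\le C\ell K(\bar x,\ell)/\delta(x')$. By (S6) and (E1),
$$\alpha(T;x,\ell)\le\ell^{2-}K(\bar x,\ell).\tag{S7}$$

*Averaging.* For a smooth convex domain $G$, let $o_G(y,s)$ be the oscillation of its unit normal on $\partial G\cap B(y,s)$. We claim that
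$$\int_{\{y\in G:\ \operatorname{dist}(y,\partial G)\le\ell\}}o_G(y,s)\,dy\le C\ell s\qquad(\ell\le s),\tag{S8}$$
where $C$ depends only on $d$ and the inner and outer radii.

It suffices to consider small $s$. The boundary is covered by boundedly many graphs of convex functions $\varphi$ with bounded gradients. Subtract the tangent plane of $\varphi$ at a point $z$. By convexity, $\sup_{B(z,s)}|\nabla\varphi|$ is at most $C/s$ times the average of $\varphi$ over $B(z,2s)$. This is at most $C$ times the average radial derivative on $\partial B(z,2s)$. The divergence theorem in $\mathbb R^{d-1}$ thus gives
$$\operatorname{osc}_{B(z,s)}\nabla\varphi\le Cs^{2-d}\int_{B(z,2s)}\Delta\varphi.$$
Since $\int\Delta\varphi\le C$ on each chart, the right side has integral at most $Cs$ in $z$. The layer has vertical thickness at most $C\ell$, and (S8) follows.

For $\delta(x)\le\ell\le s$, (S2) gives $\omega(\bar x,s)\le o_D(x,2s)+o_\Omega(T(x),s^{1-})$. The map $T$ sends $\{\delta\le\ell\}$ into a boundary layer of width $\ell^{1-}$, and its Jacobian determinant is bounded above and below. Applying (S8) to both domains yields
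$$\int_{\{\delta\le\ell\}}\omega(\bar x,s)\,dx\le\ell^{1-}s.$$
Summing over dyadic $s\in[\ell,1]$ gives $\int_{\{\delta\le\ell\}}K(\bar x,\ell)\,dx\le\ell^{1-}$. With (S7), this is the first bound in (5). It passes to general domains by Fatou's lemma, because $\alpha(T;x,\ell)\le\liminf_{\tau\to0}\alpha(T_\tau;x,\ell)$.

For $\ell/2<\delta(x)\le\ell$ and $k\ge2$, (E2) gives $|D^kT(x)|\le\ell^{-k-}\{\alpha(T;x,\ell)+\ell^2\}$. This proves the second bound in (5). Finally, $|D^2T|\le\ell^{-1-}$ on this layer, so the integral of $|D^2T|^a$ over it is at most $\ell^{2-a-}$. These bounds are summable over dyadic $\ell$ when $a<2$. ∎

## D Proof of Theorem 2

We keep $\Omega$ fixed and approximate the cube by $D_\tau=\{\sum_j\chi(x_j)<1\}$. Here $\chi$ is smooth and convex, vanishes exactly on $[\tau,1-\tau]$, and has $\chi(0)=\chi(1)=1$. The vector $e_1$ is tangent to $\partial D_\tau$ wherever $t_1>\tau$. We prove by induction on $k$ that, uniformly in $\tau$,
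$$|D^2\partial_1^ku(x)|\le\delta(x)^{0-}\,t_1^{-k}\qquad\text{if }t_1\ge2^k\tau.\tag{S9}$$

If $k=0$ or $\delta(x)\ge t_1/16$, this follows from (S3). Otherwise, put $x_0=\bar x$, $R=t_1(x)/4$ and $v=R^{k-1}\partial_1^ku$. On $B(x_0,R)$, the function $t_1$ exceeds $t_1(x)/2$. The induction hypothesis therefore gives, on this ball,
$$|D^2\partial_1^iu|\le\delta^{0-}R^{-i}\quad(0\le i<k),\qquad|\partial_1^iT|\le\delta^{0-}R^{1-i}\quad(1\le i\le k).$$
In particular, $|\nabla v|\le\delta^{0-}$.

Apply $\partial_1^k$ to the logarithm of (4). This expresses $L\partial_1^ku$ as a linear combination of terms
$$\operatorname{tr}\prod_{i=1}^j\big\{(D^2u)^{-1}D^2\partial_1^{k_i}u\big\}\quad\text{and}\quad(D^j\log p)(T)\big[\partial_1^{k_1}T,\dots,\partial_1^{k_j}T\big],$$
where $j\ge2$, $k_i\ge1$ and $\sum k_i=k$. Each term is at most $\delta^{0-}R^{-k}$, so $R|Lv|\le\delta^{0-}$.

By Condition (c), $\Omega$ has a smooth defining function $\varrho$ whose gradient on $\partial\Omega$ is the inner unit normal. Apply $\partial_1^k$ to the identity $\varrho(T)=0$ on $\partial D_\tau\cap B(x_0,R)$. We obtain $b\cdot\nabla v=g$, where $g$ is a linear combination of terms
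$$R^{k-1}(D^j\varrho)(T)\big[\partial_1^{k_1}T,\dots,\partial_1^{k_j}T\big]$$
with indices as above. These terms are also defined in the interior. Each is at most $\delta^{0-}R^{j-1}$ and has gradient at most $\delta^{0-}R^{j-2}$.

Thus Lemma S5(ii) applies. Condition (c) and (S2) give $\omega_b(s)\le s^{1-}$, so $\alpha(v;x_0,2\delta(x))\le\delta(x)^{2-}/R$. By (E2), $|D^2v(x)|\le\delta(x)^{0-}/R$, which is (S9).

Letting $\tau\to0$ and permuting the coordinates, we get $|\partial_j^kDT|\le\delta^{0-}t_j^{-k}$ on $Q$ for all $j$ and $k$. Rescale the box $\prod_j[x_j-t_j/2,x_j+t_j/2]$ to a unit cube. On it, all pure derivatives of $DT$ are bounded by $\delta(x)^{0-}$. Interior estimates for the elliptic operators $\sum_j\partial_j^{2N}$ and the Sobolev embedding give the same bound for the mixed derivatives at the center. ∎

## E Proof of Theorem 3

(i) Let $J\ne\emptyset$, and let $i\in J$ minimize $t_i$. By Theorem 2 and the chain rule,
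$$|\partial^J(f\circ T)|\le C\delta^{-\varepsilon}\,t_i\prod_{j\in J}t_j^{-1}\le C\prod_{j=1}^dt_j^{-\varepsilon}\prod_{j\in J}t_j^{1/d-1}.$$
This is integrable for $\varepsilon<1/d$, and (1) applies.

(ii) We smooth $T$ near the boundary at a scale $\ell\le1$. Take a partition of unity $\{\phi_i\}$ on $\bar Q$ with $\operatorname{supp}\phi_i\subset B(c_i,\ell/8)$ and $|D^k\phi_i|\le C_k\ell^{-k}$. The centers $c_i\in\bar Q$ form a grid with spacing comparable to $\ell$.

Let $\mathcal B=\{i:\delta(c_i)\le\ell/2\}$. For $i\in\mathcal B$, let $P_i$ be a best affine approximation of $T$ on $Q\cap B(c_i,\ell/2)$, and put $a_i=\ell^2+\alpha(T;c_i,\ell/2)$. Every $x\in Q\cap B(c_i,\ell/2)$ has $\delta(x)\le\ell$ and $a_i\le\ell^2+\alpha(T;x,\ell)$. Hence (S2) and Theorem 1 give
$$a_i\le\ell^{1-},\qquad|DP_i|\le\ell^{0-},\qquad\ell^d\sum_{i\in\mathcal B}a_i\le\ell^{3-}.\tag{S10}$$

Define $\tilde T=T+\sum_{i\in\mathcal B}\phi_i(P_i-T)$, which is smooth on $\bar Q$. For $i\in\mathcal B$,
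$$\tilde T-P_i=\sum_{j\in\mathcal B}\phi_j(P_j-P_i)+\sum_{j\notin\mathcal B}\phi_j(T-P_i).$$
Let $x\in\operatorname{supp}\phi_i\cap\operatorname{supp}\phi_j$. If $j\in\mathcal B$, the affine map $P_j-P_i$ is bounded by $a_i+a_j$ on $Q\cap B(x,\ell/4)$. If $j\notin\mathcal B$, then $\delta(x)\ge3\ell/8$, and (E2) applies to $T-P_i$ on $B(x,\ell/4)$. Thus $|D^k(\tilde T-P_i)|\le\ell^{-k-}\sum_ja_j$ on $\operatorname{supp}\phi_i$, where the sum is over the indices $j\in\mathcal B$ whose supports meet that of $\phi_i$.

Outside these supports, $\tilde T=T$ and $\delta\ge3\ell/8$. With $\bar\delta=\max(\delta,\ell)$, the bounds (5), (S3) and (S10) give
$$|D^k\tilde T|\le\ell^{0-}\bar\delta^{1-k}\quad(k\ge1),\qquad\int_QG\le\ell^{0-},\quad\text{where }G=\sum_{k=2}^d\bar\delta^{k-3}|D^k\tilde T|.$$

Put $F=f\circ T$ and $\tilde F=f\circ\tilde T$. In the chain rule for $\partial^J\tilde F$, a term containing only first derivatives of $\tilde T$ is at most $\ell^{0-}$. In any other term, we keep one derivative of order at least two and bound the rest pointwise. This gives
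$$|\partial^J\tilde F|\le\ell^{0-}(1+\bar\delta^{3-d}G),\qquad|F-\tilde F|\le C\sum_{i\in\mathcal B}a_i\phi_i.\tag{S11}$$

Choose $\ell=(D^*)^{1/d}$. By (1), $|\operatorname{Err}(\tilde F)|\le\ell^d\,\ell^{\min(0,3-d)-}$. Each ball $B(c_i,\ell/8)$ contains a fraction at most $C(\ell^d+D^*)\le C\ell^d$ of the design. Hence (S10) gives $|\operatorname{Err}(F-\tilde F)|\le\ell^{3-}$. Adding the two bounds proves (ii).

(iii) Since $G\le\ell^{0-}\bar\delta^{-2}$ and $d\ge2$, (S10) and (S11) give
$$\|\partial^J\tilde F\|_{L^2}^2\le\ell^{4-2d-},\qquad\|F-\tilde F\|_{L^2}^2\le\ell^{4-}.$$
Take $\ell=r^{-1/d}$. Apply the first bound in (2) to $F-\tilde F$ and the second to $\tilde F$. Both mean squared errors are $O(r^{-1-4/d+\varepsilon})$. ∎

## F Proof of Theorem 4

### F.1 Deterministic designs

We adapt the classical bump-function method for quadrature lower bounds. The bumps are placed in the boundary data of exact solutions of (4).

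*Step 1: a family of convex targets.* Fix $\gamma\in(0,1)$ with $3\gamma/d\le\varepsilon$. Let $U$ be a bounded smooth convex domain with $Q\subset U\subset\{x_d>0\}$, whose boundary is flat in a neighborhood of the bottom face of $Q$. For small $g$, the inverse function theorem gives a convex solution of
$$\det D^2u_g=1\ \text{ in }U,\qquad u_g=|x|^2/2+g\ \text{ on }\partial U.$$
The map $g\mapsto u_g$ is smooth in both $C^{2,\gamma}$ and $C^{3,\gamma}$.

With $\tilde x_i=x_i-\frac12$, the polynomial
$$h=\sum_i\tilde x_i^4-\frac6{d-1}\sum_{i<j}\tilde x_i^2\tilde x_j^2$$
is harmonic. Hence $u_{\kappa h}=|x|^2/2+\kappa h+O(\kappa^2)$ in $C^{3,\gamma}$. The image of each face of $Q$ under $\nabla u_{\kappa h}$ is a graph whose outward height has Hessian $-\frac{12\kappa}{d-1}I+O(\kappa^2)$.

Fix a small $\kappa>0$. These Hessians remain negative definite for all $g$ in a $C^{3,\gamma}$ neighborhood $\mathcal N$ of $\kappa h$. For such $g$, the compact connected set $\nabla u_g(\bar Q)$ is locally an intersection of convex sets. It is therefore convex, by the Tietze–Nakajima theorem. Thus $\nabla u_g$ is the optimal transport map from $Q$ to the uniform distribution on a convex set. Write $e_r(g)=\operatorname{Err}(\partial_1u_g)$.

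*Step 2: localized solutions.* Fix a smooth $g\in\mathcal N$, so that $u_g\in C^\infty(\bar U)$. Let $\zeta$ be smooth and compactly supported in the unit ball of $\mathbb R^{d-1}$, with $\partial_1\zeta(0)=1$. For $z$ in the bottom face and small $\lambda$, let $w_z$ solve $u_g^{ij}\partial_{ij}w_z=0$ in $U$. Its boundary values are $\lambda\zeta((x'-z')/\lambda)$ on the flat part and zero elsewhere, where $x'=(x_1,\dots,x_{d-1})$.

The Poisson kernel of this smooth problem is $O(|x-y|^{1-d})$. Together with the maximum principle, this gives $|w_z|\le C\lambda(1+|x-z|/\lambda)^{1-d}$. Scaled Schauder estimates then give
$$|\nabla w_z(x)|\le C(1+|x-z|/\lambda)^{-d},\qquad|D^2w_z|\le C/\lambda,\qquad\partial_1w_z(z)=1.\tag{S12}$$

*Step 3: the choice of scale.* Put $\Lambda=(\log r)^{A+1}$, $\lambda_k=r^{-1/d}\Lambda^{-k}$ and $M=\lceil(\log\log r)^2\rceil$, so that $\lambda_M=r^{-1/d-o(1)}$. Let $N(z,s)$ count the design points in the closed ball of radius $s$ about $z$. The discrepancy bound gives
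$$N(z,s)\le C(\log r)^A\,rs^d\qquad(s\ge\lambda_0).\tag{S13}$$
It also shows that at least $r\lambda_M/2$ design points have $x_d\le\lambda_M$.

Let $z$ be the projection of one of these points to the bottom face. Then $1\le N(z,\lambda_M)\le N(z,\lambda_0)\le C(\log r)^A$. By the pigeonhole principle, some $k$ with $1\le k<M$ satisfies $N(z,\lambda_{k-1})\le(1+o(1))N(z,\lambda_{k+1})$. Take $\lambda=\lambda_k$ and consider $\sum_i\partial_1w_z(s_i)$.

- By (S12), each point within distance $\lambda_{k+1}$ of $z$ contributes $1-o(1)$.
- The other points within distance $\lambda_{k-1}$ contribute $o(1)N(z,\lambda_{k+1})$ in total.
- By (S12) and (S13), summed over dyadic shells, the remaining points contribute $O((\log r)^{A+1}\Lambda^{-d})=o(1)$.

Also, $r\int_Q|\nabla w_z|\le Cr\lambda^d\log r=o(1)$. Hence $\operatorname{Err}(\partial_1w_z)\ge1/(2r)$ for large $r$, uniformly in $z$.

*Step 4: the perturbation.* Keep the centers with the most frequent value of $k$, and among them choose a maximal $2\lambda$-separated set. By (S13), it has at least $r^{1-1/d-o(1)}$ elements. Let $g_r$ be the boundary values of $w=\lambda^{2+2\gamma}\sum_zw_z$, summed over this set. The bumps have disjoint supports, so
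$$\|g_r\|_{C^{3,\gamma}}\le C\lambda^\gamma\to0,\qquad\|g_r\|_{C^{2,\gamma}}\le C\lambda^{1+\gamma}.$$
In Taylor's formula for the solution map, the quadratic terms cancel, and $u_{g+g_r}-u_{g-g_r}=2w+O(\lambda^{3+3\gamma})$ in $C^{2,\gamma}$. Consequently, for large $r$,
$$e_r(g+g_r)-e_r(g-g_r)\ge r^{-(3+2\gamma)/d-o(1)}-Cr^{-(3+3\gamma)/d}>2r^{-(3+3\gamma)/d}.\tag{S14}$$

*Step 5: a single target.* Let $\mathcal N_0$ be the intersection of $\mathcal N$ with the closure of the smooth functions in $C^{3,\gamma}(\partial U)$. For each $r_0$, the set
$$\{g\in\mathcal N_0:\ |e_r(g)|\le r^{-(3+3\gamma)/d}\text{ for all given }r\ge r_0\}$$
is relatively closed. By (S14), it has empty interior. Baire's theorem provides a $g\in\mathcal N_0$ outside all these sets, which proves the lower bound. For $d\ge4$ and $\varepsilon<1/4$, (1) then forces $\mathcal V(T_1)=\infty$. ∎

### F.2 Scrambled nets

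*Step 1: regularity near the ridge.* Let $x_*=(\frac12,\dots,\frac12,0)$. By (S2) and uniqueness, $T$ tends uniformly to the identity as $\kappa\to0$. Choose the smooth approximations so that, in $B(x_*,1/4)$, the boundary of $D_\tau$ is flat and the normals of $\Omega_\tau$ are uniformly $\gamma$-Hölder. Then (S6) gives $|D^2T|\le\delta^{\gamma-1-}$ on $Q\cap B(x_*,1/8)$, uniformly in small $\kappa$.

By (E1), $DT$ is bounded in $C^{\gamma/2}$ near $x_*$. It therefore tends to $I$ uniformly there as $\kappa\to0$. Fix a small $\kappa$, and put $\varphi=\sum_{j<d}(T_j-\frac12)$. On the bottom face near $x_*$, the tangential gradient of $\varphi$ is close to $(1,\dots,1)$. Its zero set thus contains a compact piece $\Sigma$ of a $C^1$ surface of dimension $d-2$, which is a point if $d=2$.

Near $\Sigma$, the function $v=T_d$ solves the uniformly elliptic equation $u^{ij}v_{ij}=0$, whose coefficients are Hölder continuous. It equals $\kappa|\varphi|^{1+\gamma}$ on the face.

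Let $x_0\in\Sigma$. Split the boundary values of $v$ on a fixed half-ball about $x_0$ into pieces supported where $|x-x_0|\asymp2^{-k}$. By the maximum principle, the corresponding solutions satisfy $|v_k|\le C2^{-k(1+\gamma)}$. For $|x-x_0|\le c2^{-k}$, the boundary Schauder estimate gives
$$|v_k-c_kx_d|\le C2^{k(1-\gamma)}|x-x_0|^2,\qquad|c_k|\le C2^{-k\gamma}.$$
Summing over $k$, we find a number $c(x_0)$ such that $|v-c(x_0)x_d|\le C|x-x_0|^{1+\gamma}$.

*Step 2: the singular profile.* Along any sequence with $x_0\in\Sigma$ and $\ell\to0$, a subsequence of the functions
$$\ell^{-1-\gamma}\{v(x_0+\ell z)-c(x_0)\ell z_d\}$$
converges locally uniformly on $\{z_d\ge0\}$ to a function $H$. It solves a constant-coefficient elliptic equation $m^{ij}H_{ij}=0$, satisfies $|H|\le C|z|^{1+\gamma}$, and equals $\kappa|a\cdot z'|^{1+\gamma}$ on the boundary. All coordinates of $a$ are nonzero.

Choose $\beta_1$ with positive imaginary part so that $(a,\beta_1)$ is a null vector of the quadratic form $(m^{ij})$. Since $\gamma$ is not an integer, there is a complex $\beta_2\ne0$ for which
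$$\operatorname{Re}\{\beta_2(a\cdot z'+\beta_1z_d)^{1+\gamma}\}$$
solves the same boundary value problem. Its difference from $H$ vanishes on the boundary and is bounded by $C|z|^{1+\gamma}$. After a linear change of variables, odd reflection and Liouville's theorem show that this difference is zero.

The derivative $\partial_1\cdots\partial_dH$ is therefore homogeneous and not identically zero. It has a strict sign on an open cone. Every translate of the unit grid has a cube $R$ inside this cone, and then $\int Hh_R\ne0$.

By compactness, there are $c,C>0$ with the following property. For every small dyadic $\ell=2^{-k}$ and every $x_0\in\Sigma$, some dyadic cube $R$ of side $\ell$, within distance $C\ell$ of $x_0$, satisfies $|\int vh_R|\ge c\ell^{d+1+\gamma}$. This produces at least $c\ell^{2-d}$ distinct cubes. Thus, in (3),
$$\sigma_k^2\ge c\,2^{-k(4+2\gamma)}\qquad\text{for all large }k.$$

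*Step 3: the coefficients $\Gamma_k$.* Let $k_0=\lceil m/d\rceil$. A dyadic cube of side $2^{-k_0}$ contains at most $2^t$ points of the net. Follow one point through successive subdivisions. The number of points in its cube can drop at most $2^t-1$ times.

Hence, for some $k\in[k_0,k_0+2^t)$, all $N$ points of its cube of side $2^{-k}$ lie in a single child. That cube contributes $N^2\ge N$ to $r\Gamma_k$. Every point is counted in this way, so $\sum_{k_0\le k<k_0+2^t}\Gamma_k\ge1$. Now (3) gives $\mathrm E\operatorname{Err}(T_d)^2\ge cr^{-1-(4+2\gamma)/d}$. ∎

## G Proof of Corollary 1

The points $Z_j'=T^{-1}(X_j)$ form a second uniform sample. By García Trillos and Slepčev (2015), outside an event of probability $O(n^{-2})$, both uniform samples are within $\infty$-transportation distance $\ell=Cn^{-1/d}\log n$ of the uniform distribution. Then some permutation matches the two samples with all distances at most $2\ell$. Moreover, the Voronoi cell of each $Z_j$ in $Q$ lies within distance $\ell$ of $Z_j$.

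Let $B(z,x)=u(z)+u^*(x)-z\cdot x$. The sums of $u(Z_j)$ and of $u^*(X_j)$ do not depend on the matching, so $\pi$ also minimizes $\sum_jB(Z_j,X_{\pi(j)})$. By (S2),
$$|z-T^{-1}x|^{2+}\le B(z,x)\le|z-T^{-1}x|^{2-}.$$
Comparison with the matching above and Jensen's inequality give $n^{-1}\sum_j|Z_j-Z'_{\pi(j)}|^2\le\ell^{2-}$.

Each $s_i$ is uniform and independent of the two samples. Given the samples, it selects any particular $Z_j$ with probability at most $C\ell^d\le C(\log n)^d/n$. It follows that $\mathrm E|s_i-T^{-1}(X_i^*)|^2\le\ell^{2-}$, and (S2) gives
$$\mathrm E|X_i^*-T(s_i)|^2\le Cn^{-2/d+\varepsilon}.$$

Since $f$ is Lipschitz, Minkowski's inequality shows that the root mean squared errors of the subsample and of the transported design differ by $O(n^{-1/d+\varepsilon})$ for every $\varepsilon>0$. When $r=O(n^{1/d})$, this difference is $O(r^{-1+\varepsilon})$ for every $\varepsilon>0$. The upper bounds now follow from Theorem 3(i) and (iii).

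For $d\ge5$ and $0<\gamma<1/2$, we have $1/2+(2+\gamma)/d<1$. The lower bound of Theorem 4(ii) then dominates the difference, so it also holds for the subsample. Since $\gamma$ can be arbitrarily small, the exponent $1/2+2/d$ cannot be increased. ∎
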